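# Convex after Rescaling or NP-Hard: A Dichotomy for Global Optimization with Monotone Equations in Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the optimization problems that can be assembled from variable bounds and a fixed finite library of continuous constraints and cost terms. We assume that every type of variable takes part, over its whole range, in an equation $w=g(u,v)$ with $g$ strictly monotone in both arguments. The library need not be smooth or contain addition. If a monotone change of scale for each type makes the library convex, then one linear program with shared special-ordered-set weights decides each instance to any fixed tolerance on any fixed compact range. This requires no branching and no knowledge of the scales. Otherwise the problem is NP-hard at some fixed tolerance. In the second case, exact feasibility is $\exists\mathbb R$-hard if the library consists of explicit analytic equations and the monotone ones have nonvanishing partial derivatives. Unless P = NP, the dichotomy fails without the assumption, even for smooth equations in two variables.

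**Keywords:** Global optimization, nonlinear equality constraints, hidden convexity, special ordered sets, complexity dichotomy.

**AMS-MSC 2020:** 90C26, 90C60, 68Q17, 39B22

## 1 Introduction

Global optimization codes treat a nonlinear model by breaking it into elementary equations. The branch-and-refine method of Leyffer et al. (2008), designed for optimal power flow, is a typical case. It rewrites the constraints as equations $w=g(u)$ and $w=g(u,v)$, relaxes each of them with special ordered sets (SOS), and closes the remaining gap by branching on variable bounds. The decomposition keeps each linear program (LP) small, but it does not control the number of LPs. We ask which collections of elementary equations are inherently hard, and which can be handled by a single LP.

A *library* $\Gamma$ consists of finitely many types, constraint functions, and cost functions. A *type* is an open interval with a name, such as "angle" or "power." Each constraint function $r$ and each cost function $f$ is a continuous real function on a product of types. An *instance* of $\Gamma$ is a problem

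$$
\left\{\begin{array}{ll}
\underset{x}{\text{minimize}} & \sum_j c_j f_j(x_{S_j})\\
\text{subject to} & r_i(x_{T_i})\le 0\quad\text{for all } i,\\
& l\le x\le u,
\end{array}\right. \tag{P}
$$

where $c_j\ge0$ and the functions $f_j$ and $r_i$ belong to $\Gamma$. Each variable has a type that contains its bounds. The lists $S_j$ and $T_i$ contain variables of the appropriate types, possibly with repetition. An equation $h=0$ is written with $r=|h|$, and integrality with $r(x)=|\sin\pi x|$.

A point is *$\epsilon$-feasible* if it satisfies the bounds and $r_i\le\epsilon$ for all $i$. A *range* $K$ is a choice of one compact subinterval of each type. We study the following problem.

**GAP$(\Gamma,K,\epsilon)$.** The input is a rational number $\tau$ and an instance with rational bounds in $K$ and rational weights with $\sum_jc_j\le1$. Accept if some feasible point has value at most $\tau$. Reject if no $\epsilon$-feasible point has value at most $\tau+\epsilon$. Either answer is allowed in the remaining cases.

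### 1.1 Complexity Classifications for Nonlinear Constraints

On finite domains, the dependence of complexity on the library is understood. Bulatov (2017) and Zhuk (2020) classified feasibility, Thapper and Živný (2016) classified minimization without hard constraints, and Kolmogorov et al. (2017) treated the combination.

For nonlinear constraints on real variables, the closest results assume that addition is available. Bodirsky et al. (2012) show that linear programming becomes NP-hard when any semialgebraic relation that is not essentially convex is added. Jonsson and Thapper (2016) classify the semilinear libraries that contain addition. Miltzow and Schmiermann (2024) show that addition together with any sufficiently regular curved equation in two variables is hard for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals. These results concern exact feasibility. For power flow itself, Bienstock and Verma (2019) prove strong NP-hardness, and Bienstock and Muñoz (2018) give LP approximations for networks of bounded treewidth.

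Addition fixes the coordinates in which convexity is measured. Without it, curvature is no evidence of hardness. The equation $w=uv$ on positive variables is linear in the logarithms, a fact that underlies geometric programming (Duffin et al., 1967). We know of no classification of nonlinear equations that dispenses with addition. The main task is to show that, unless the library is hard, it has linear coordinates of its own.

### 1.2 Statement of the Results

A *link* is an equation $w=g(u,v)$, where $g:J_1\times J_2\to J_3$ is continuous and strictly monotone in each argument. It must belong to $\Gamma$ or arise from an equation of $\Gamma$ by fixing further variables. The three types need not be distinct.

**Assumption 1.1** *Every type is an argument type ($J_1$ or $J_2$) of some link, or is the type $J_3$ of a link whose function $g$ is onto.*

A *scale* for a type $J$ is a continuous, strictly increasing function $\phi_J:J\to\mathbb R$. We call $\Gamma$ *convex after rescaling* if there are scales such that every set $\{r\le0\}$ and every cost function is convex in the coordinates $\phi_J(x)$. For a link, this means that $g$ is affine in these coordinates.

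**Theorem 1.2** *Let $\Gamma$ satisfy Assumption 1.1.*

1. *If $\Gamma$ is convex after rescaling, then GAP$(\Gamma,K,\epsilon)$ is solvable in polynomial time for every fixed $K$ and $\epsilon>0$. It suffices to solve the LP (E) of Section 4, with a number of breakpoints per variable that does not depend on the instance.*
2. *Otherwise, GAP$(\Gamma,K,\epsilon)$ is NP-hard for some $K$ and some $\epsilon>0$.*

The theorem also applies after the cost functions are deleted. Thus, if the constraints alone are not convex after rescaling, approximate feasibility is already NP-hard. For analytic equations we can say more about exact feasibility.

**Theorem 1.3** *Let $\Gamma$ consist of equations $w=g(x)$, where each $g$ is real analytic on a product of types and takes values in the type of $w$. Suppose that Assumption 1.1 holds with links whose two partial derivatives never vanish. If $\Gamma$ is not convex after rescaling, then exact feasibility is $\exists\mathbb R$-hard for instances whose bounds come from a certain fixed finite set of real numbers. If the functions are also semialgebraic over $\mathbb Q$, these numbers can be taken algebraic, and the problem is $\exists\mathbb R$-complete.*

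Assumption 1.1 cannot simply be dropped.

**Theorem 1.4** *Suppose that P $\ne$ NP. There is a library $\Gamma$ with the single type $\mathbb R$, consisting of $C^\infty$ equations in two variables, such that GAP$(\Gamma,[0,1],\frac12)$ is not solvable in polynomial time, while no problem GAP$(\Gamma,K,\epsilon)$ is NP-hard under many-one reductions.*

We use a classical theorem of Aczél (1948); see also Aczél (1966, Section 6.4). Let $I$ be an interval, and let $g:I\times I\to I$ be continuous, strictly increasing in each argument, and *bisymmetric*:

$$
g(g(x,y),g(u,v))=g(g(x,u),g(y,v)). \tag{1.1}
$$

Then $\phi(g(x,y))=\alpha\phi(x)+\beta\phi(y)+\gamma$ for some continuous, strictly increasing $\phi$ and some constants $\alpha,\beta>0$ and $\gamma$.

**Example 1.5** Let $\Gamma$ consist of one increasing link on one type. By Aczél's theorem, it falls in the first case of Theorem 1.2 exactly when (1.1) holds. On $(0,\infty)$, systems built from $w=uv+u+v$ are therefore easy, with scale $\log(1+x)$. For $w=u^2+v$, the two sides of (1.1) differ by $2x^2(y-u)$. This equation alone gives an NP-hard problem at a fixed tolerance and an $\exists\mathbb R$-complete exact problem.

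**Example 1.6** Let $\Gamma$ contain addition on a flow type $\mathbb R$ and a link $q=g(\theta,\theta')$ between a flow and two potentials of one type, with $g(\theta,\theta)=0$. Addition forces the flow scale to be affine, by Cauchy's equation. The library is thus in the first case exactly when $g(\theta,\theta')=\psi(\theta)-\psi(\theta')$ for some function $\psi$. The law $q=\sin(\theta-\theta')$ is hard on every angle interval of length at most $\pi/2$, however narrow. Here instances may combine the equations freely; they need not have the incidence structure of a network.

Section 2 builds an averaging operation from a link and shows that a hidden binary variable causes NP-hardness. Section 3 proves that, when there is no such variable, this operation is linear in a suitable scale. Section 4 gives the LP and completes the proof of Theorem 1.2. Theorem 1.3 is proved in Section 5 and Theorem 1.4 in the Appendix.

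## 2 Means and Hidden Binary Variables

In this section we construct small instances that serve as components of larger ones. These components may have arbitrary real bounds and weights.

A set is *expressible* if it is the projection of the feasible set of an instance onto some of its variables. A function is expressible if its graph is. Expressible sets are compact, so expressible functions are continuous. By sharing variables and adding bounds, we can intersect expressible sets, compose expressible functions, equate two of them, and fix an argument at any constant.

### 2.1 Construction of a Mean

A *mean* on a compact interval $I$ is a continuous function $m:I\times I\to I$ that is strictly increasing in each argument and satisfies $m(x,x)=x$. Its value lies between its arguments, so it restricts to a mean on every compact subinterval.

**Proposition 2.1** *If $J$ is an argument type of a link, then every interval $[a,b]\subset J$ carries an expressible mean.*

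**Proof.** We may assume that $J=J_1$. Fix $v_0\in J_2$. The map $g(\cdot,v_0)$ is a homeomorphism of $J_1$ onto an open interval. Hence there is an interval $V=[v_-,v_+]$, with $v_0$ in its interior, such that

$$
g(T_v(u),v_0)=g(u,v)
$$

defines a unique $T_v(u)\in J_1$ for $u\in[a,b]$ and $v\in V$. This function is continuous, strictly increasing in $u$, and strictly monotone in $v$. We take it to be increasing in $v$; the other case is symmetric. Since $T_{v_0}(u)=u$, the step $T_v(u)-u$ has the sign of $v-v_0$. Extend $T_v$ to $\mathbb R$ by keeping the step constant on each side of $[a,b]$.

The steps of $T_{v_-}$ and $T_{v_+}$ have length at least some $\eta>0$. Choose $N$ with $2N\eta\ge b-a$. For $x,y\in[a,b]$ there is then a unique $v\in V$ with $T_v^{2N}(x)=y$. Define

$$
m(x,y)=T_v^N(x).
$$

The points $u_i=T_v^i(x)$ move monotonically from $x$ to $y$, so they stay in $[a,b]$. Therefore $m(x,y)=u_N$ is expressed by

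$$
u_0=x,\quad u_{2N}=y,\qquad w_i=g(u_i,v),\quad w_i=g(u_{i+1},v_0)\quad(0\le i<2N),
$$

with bounds $u_i\in[a,b]$, $v\in V$, and $w_i\in g([a,b]\times V)$.

Clearly $m(x,x)=x$. If $y$ increases, then $v$ increases strictly, and so does $m$. If $x$ increases, then $v$ decreases strictly, and the identity $T_v^N(m)=y$ shows that $m$ increases strictly. □

### 2.2 Hardness at a Fixed Tolerance

A *switch* is an instance with a distinguished variable that takes exactly two values $a<b$ over the optimal solutions, where $[a,b]$ carries an expressible mean. The objective may be zero. When addition is available, passing from a gap in an expressible set to NP-hardness is the method of Bodirsky et al. (2012). We check that any mean suffices and that the reduction tolerates errors.

**Proposition 2.2** *If $\Gamma$ has a switch, then GAP$(\Gamma,K,\epsilon)$ is NP-hard for some $K$ and $\epsilon>0$.*

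**Proof.** A two-coloring *splits* a set if the set contains both colors. Given a family of four-element sets, it is NP-hard to distinguish the case in which some coloring splits all of them from the case in which every coloring splits at most $9/10$ of them (Håstad, 2001).

Let $\Sigma$ be the switch, with distinguished variable $x$. We may assume that $x$ has bounds $[a,b]$ and that the weights sum to at most $1/2$. Let $z$ be its optimal value. Let $\Theta$ be an instance expressing

$$
a'\le m(m(x_1,x_2),m(x_3,x_4))\le b',\qquad x_i\in[a,b].
$$

Here $a'>a$ and $b'<b$ are the extreme values of the middle expression at the nonconstant points of $\{a,b\}^4$. Thus $\Theta$ admits these points and excludes the two constant ones.

Call a point *$\gamma$-close* if it violates the constraints and bounds by at most $\gamma$. By compactness, we can choose $\rho\in(0,(b-a)/2)$, then $\kappa>0$, and then $\gamma>0$ with the following properties.

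- In a $\gamma$-close point of $\Theta$, the four variables are neither all within $\rho$ of $a$ nor all within $\rho$ of $b$.
- A $\gamma$-close point of $\Sigma$ has value at least $z-\kappa$. Its value is at least $z+80\kappa$ if $x$ is at distance at least $\rho$ from $\{a,b\}$.

Given $M$ sets, introduce one variable per element. For each set, attach a copy of $\Theta$ to its four variables and a copy of $\Sigma$ to each of them. The objective is the average of the objectives of the $4M$ copies of $\Sigma$.

If all sets can be split, there is a feasible point of value $z$. Suppose instead that at most $9/10$ of them can be split. Take a $\gamma$-close point and color each element by the nearer of $a$ and $b$. Every unsplit set contains a variable at distance at least $\rho$ from $\{a,b\}$. The value of the point is therefore at least

$$
z-\kappa+\frac{(M/10)\,81\kappa}{4M}>z+\kappa .
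$$

To obtain rational data, relax the bounds of $\Sigma$ and $\Theta$ outward by at most $\gamma$, staying inside the types. Round the weights so that the objective of $\Sigma$ changes by at most $\kappa/4$. Choose a rational $\tau\in[z+\kappa/4,z+\kappa/2]$, put $\epsilon=\min(\gamma,\kappa/4)$, and let $K$ contain all the bounds. These choices do not depend on the family of sets, and they give the required reduction. □

## 3 Libraries without a Switch

Throughout this section, $\Gamma$ satisfies Assumption 1.1 and has no switch. We show that it is convex after rescaling.

Suppose that $I$ carries an expressible mean. If an expressible subset of $I$ had a gap $(a,b)$, adding the bounds $[a,b]$ would give a switch with zero objective. Hence

$$
\text{every nonempty expressible subset of } I \text{ is an interval or a point.} \tag{3.1}
$$

### 3.1 Linearity of the Mean

We first show that expressible functions share a basic property of affine functions.

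**Proposition 3.1** *Let $I$ carry an expressible mean $m$. If two expressible functions $f_1,f_2:I\to I$ agree at two distinct points, then they agree on $I$.*

**Proof.** Let them agree at $s<t$, and suppose that $f_1(y)\ne f_2(y)$. By (3.1), $y\notin[s,t]$. Assume that $y>t$, and number the functions so that $f_1(y)<f_2(y)$.

Let $a$ be the left endpoint of $I$. The iterates of $x\mapsto m(a,x)$ are expressible and strictly increasing. They converge uniformly to $a$, which is the only fixed point. Take such an iterate $e$ and put

$$
F_1(x)=m(f_1(x),e(x)),\qquad F_2(x)=m(f_2(x),e(s)).
$$

Then $F_1(s)=F_2(s)$ and $F_1(t)>F_2(t)$. If $e$ is close enough to $a$, we also have $F_1(y)<F_2(y)$. The expressible set $\{F_1=F_2\}$ thus contains $s$ and a point of $(t,y)$, but not $t$. This contradicts (3.1).

If $y<s$, number the functions so that $f_1(y)>f_2(y)$ and use $e(t)$ in place of $e(s)$. □

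A *chart* is a compact interval with a continuous, strictly increasing coordinate $\phi$ whose midpoint function $\phi^{-1}\big((\phi(x)+\phi(y))/2\big)$ is expressible.

**Proposition 3.2** *Every interval $I$ that carries an expressible mean $m$ is a chart for some coordinate.*

**Proof.** Fix $x\ne z$ and consider the identity

$$
m(m(x,y),z)=m(m(x,z),m(y,z)). \tag{3.2}
$$

Both sides are expressible functions of $y$. They agree at $y=x$ and at $y=z$, because $m(t,t)=t$. By Proposition 3.1, (3.2) holds for all $y$. By continuity, it also holds when $x=z$.

Next fix $x$ and $y\ne v$, and consider

$$
m(m(x,y),m(u,v))=m(m(x,u),m(y,v)).
$$

As functions of $u$, the two sides agree at $u=y$ trivially and at $u=v$ by (3.2). Proposition 3.1 and continuity show that $m$ is bisymmetric.

Aczél's theorem and the identity $m(x,x)=x$ now give a coordinate in which $m(x,y)=\alpha x+(1-\alpha)y$, with $0<\alpha<1$. For any fixed $c\in I$, the expressible equation

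$$
m(m(c,x),m(y,c))=m(m(c,z),m(z,c)) \tag{3.3}
$$

reads $x+y=2z$ in this coordinate. □

### 3.2 Convexity of the Library

**Proposition 3.3** *On a product of charts, every expressible set and every cost function is convex in the chart coordinates.*

**Proof.** Let $S$ be an expressible subset of the product, and let $f$ be a cost function or zero. Take $p,q\in S$ with midpoint $c$. In chart coordinates, consider the instance

$$
\text{minimize } f(x)+f(x')\quad\text{subject to}\quad x,x'\in S,\quad (x_i+x_i')/2=c_i\ \text{ for all } i.
$$

It is feasible, and it is symmetric in $x$ and $x'$. The values of $x_1$ over its optimal solutions therefore form a nonempty compact set that is symmetric about $c_1$. If this set missed $c_1$, bounding $x_1$ by its two values nearest to $c_1$ would give a switch.

We may thus fix $x_1=x_1'=c_1$ without changing the optimal value or the symmetry. Repeating the argument for each coordinate shows that $x=x'=c$ is optimal. Hence $c\in S$ and $2f(c)\le f(p)+f(q)$. Convexity follows because $S$ is closed and $f$ is continuous. For a cost function, we take $S$ to be the whole product. □

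**Theorem 3.4** *A library that satisfies Assumption 1.1 and has no switch is convex after rescaling.*

**Proof.** It suffices to find a scale for each type in which every compact subinterval is a chart. Proposition 3.3 then applies to each constraint and each cost function on every compact box.

Let $J$ be an argument type of a link, and exhaust it by compact intervals $I_1\subset I_2\subset\cdots$. By Propositions 2.1 and 3.2, each $I_n$ is a chart with some coordinate $\phi_n$. By Proposition 3.3, its midpoint function has a convex graph in the coordinate $\phi_{n+1}$, and so is affine there. Being a symmetric mean, it equals $(x+y)/2$. Thus $\phi_{n+1}\circ\phi_n^{-1}$ preserves midpoints and is affine. After normalization, each $\phi_{n+1}$ extends $\phi_n$, and together they define the scale of $J$.

Any remaining type is the image $J_3$ of a link $g:J_1\times J_2\to J_3$. In the scales already found, $J_1\times J_2$ is an open rectangle $\Omega$. The set

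$$
Z=\{(p,q)\in\Omega\times\Omega: g(p)=g(q)\}
$$

is convex, since its intersection with each compact box is expressible. By strict monotonicity it has no interior, so it lies in a hyperplane. Since $Z$ contains the diagonal, this hyperplane has the form $\ell(p)=\ell(q)$, with $\ell$ linear and nonzero. Hence $\ell=\psi\circ g$ for some function $\psi$ on $J_3$.

Say that $\ell$ depends on the first coordinate. Then $\psi$ is continuous and strictly monotone on each open interval $g(J_1,v)$. These intervals cover $J_3$, so $\psi$ or $-\psi$ is a scale. In this scale, the midpoint of $g(p)$ and $g(q)$ is $g((p+q)/2)$. Each compact subinterval of $J_3$ lies in the image of a compact rectangle, so its midpoint function is expressible. □

## 4 An Envelope Problem with Shared SOS Weights

We now show that one LP handles every library that is convex after rescaling. Leyffer et al. (2008, Section 3.3) observe on an example that their relaxation becomes tighter when functions with a common argument use the same SOS weights. We impose this sharing everywhere. The result is the basic LP of valued constraint satisfaction, applied on a grid. Rounding it with a symmetric operation, as we do below, is standard in that field (Thapper and Živný, 2016; Bodirsky et al., 2022).

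Fix $\eta>0$, and give each variable $p$ equally spaced breakpoints between its bounds. For each constraint $r$, declare some tuples of breakpoints *admissible*. These must include all tuples with $r\le\eta$ and none with $r>2\eta$. The margin allows approximate function values to be used.

Each variable $x_i$ receives weights $\lambda_i$ on its breakpoints. Each constraint or cost term $t$ receives weights $\mu_t$ on tuples of breakpoints. The LP is

$$
\left\{\begin{array}{lll}
\underset{\lambda,\mu\ge0}{\text{minimize}} & \sum_j c_j\sum_a\mu_j(a)f_j(a)\\
\text{subject to} & \sum_b\lambda_i(b)=1 & \text{for each variable } x_i,\\
& \sum_{a:\,a_s=b}\mu_t(a)=\lambda_i(b) & \text{for all } b,\text{ if argument } s \text{ of } t \text{ is } x_i,\\
& \mu_t(a)=0 & \text{if } t \text{ is a constraint and } a \text{ is not admissible.}
\end{array}\right. \tag{E}
$$

No adjacency condition is imposed on the weights, and the scales do not appear.

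**Theorem 4.1** *Let $\Gamma$ be convex after rescaling, and fix $K$ and $\epsilon>0$. There are $\eta\in(0,\epsilon/4]$ and $p$ such that the following statements hold for every instance with bounds in $K$ and $\sum_jc_j\le1$.*

1. *If (P) has a feasible point of value $z$, then (E) has a feasible point of value at most $z+\eta$.*
2. *If $(\lambda,\mu)$ is feasible for (E) with value $z$, and $\phi_i$ denotes the scale of $x_i$, then*
$$
\bar x_i=\phi_i^{-1}\Big(\sum_b\lambda_i(b)\phi_i(b)\Big)
$$
*defines an $\epsilon$-feasible point of (P) of value at most $z$.*

**Proof.** Restrict all functions to $K$, and measure distances by the maximum norm in the scaled coordinates. Choose $\delta>0$ so that no constraint function varies by more than $\epsilon$ over distance $\delta$. By compactness, there is $\eta\le\epsilon/4$ such that, for each constraint function $r$, every point with $r\le2\eta$ is within $\delta$ of $C_r=\{r\le0\}$. If $C_r$ is empty, this means that there is no such point. Finally, choose $p$ so that rounding to the nearest breakpoints changes no library function by more than $\eta$.

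For the first statement, round the feasible point and put all weight on the result.

For the second, note that $\bar x$ satisfies the bounds. Because the weights are shared, the argument list of each term $t$ at $\bar x$ is, in scaled coordinates, the $\mu_t$-average of its tuples. Jensen's inequality bounds the objective. For a constraint $r$, all tuples of positive weight lie in the convex set of points within $\delta$ of $C_r$. So does their average, and hence $r\le\epsilon$ at $\bar x$. □

**Proof of Theorem 1.2.** For the first part, we may assume that $\epsilon$ is rational. Build (E), computing the cost values to within $\epsilon/4$. Only a fixed accuracy on a fixed compact range is needed, so all function values can be read from a finite table. Accept if the LP is feasible with computed value at most $\tau+\epsilon/2$. Theorem 4.1 shows that this answer is correct, and the dimensions of the LP are linear in the size of the instance.

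For the second part, Theorem 3.4 provides a switch, and Proposition 2.2 applies. □

The proof gives $p=O(1/\epsilon)$ under further conditions. It suffices that the library functions, the scales, and their inverses are Lipschitz on the range, and that the distance to each nonempty $C_r$ is at most a constant times $\max(r,0)$.

**Example 4.2** The equations $x_1x_2=x_3x_4=4$ and $x_2x_3=x_4x_1=5$ have no solution in $[1,4]^4$. The point with all $x_i=\sqrt5$ lies in the convex hull of each equation. Envelopes on this box that share only the values of the variables therefore remain feasible for any number of breakpoints. In (E), the weighted averages of $\log x_i$ would have to sum approximately to both $\log16$ and $\log25$. So (E) is infeasible for small $\eta$.

## 5 Exact Feasibility for Analytic Equations

In this section, $\Gamma$ satisfies the analyticity and nondegeneracy hypotheses of Theorem 1.3. We call a function *regular* if it is expressible and analytic. A *fold* is a nonconstant regular function of one variable that has a critical point in the interior of its interval of definition.

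### 5.1 Existence of a Fold

By the implicit function theorem, the mean of Proposition 2.1 is regular and has positive partial derivatives. It can be carried to the type $J_3$ of a link by the maps $g(\cdot,v)$. Thus every point $c$ of every type has a neighborhood with such a mean $m$.

Take $c$ as the origin. For $x,y$ near $0$, define $x\oplus y$ and $x\ominus y$ by

$$
m(m(0,x\oplus y),0)=m(m(0,x),m(y,0)),\qquad y\oplus(x\ominus y)=x .
$$

Both operations are regular. We have $x\oplus0=x$, and the derivative of $x\oplus y$ with respect to $y$ at the origin is $1$. Therefore

$$
x\oplus y=x+y\,\big(1+O(|x|+|y|)\big),\qquad x\ominus y=(x-y)\big(1+O(|x|+|y|)\big). \tag{5.1}
$$

In particular, the relation $x\ge y$ is expressed near $0$ by the bound $x\ominus y\ge0$.

**Proposition 5.1** *If $\Gamma$ has no fold, then it is convex after rescaling.*

**Proof.** Let $I$ be an interval around $c$ on which $m$ and $\ominus$ are defined. If regular functions $f_1,f_2:I\to I$ agree at two points, then $f_1\ominus f_2$ has a critical point by Rolle's theorem. It must be constant, so $f_1=f_2$. This is the only property used in the proof of Proposition 3.2. Hence $I$ is a chart. By (3.3) and the implicit function theorem, its midpoint function and its reflections are regular.

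Let $f$ be a regular function from an interval in one such chart into another. Let $t^*$ be the reflection of $t$ about an interior point $s$. The midpoint of $f(t)$ and $f(t^*)$ is a regular function of $t$ that takes equal values at $t$ and $t^*$. By Rolle's theorem again, it is constant, and so equals $f(s)$. Thus

$$
\text{every regular function of one variable is locally affine in chart coordinates.} \tag{5.2}
$$

Applied to the identity, (5.2) shows that overlapping charts differ by affine maps. They can therefore be joined into one scale for each type.

In these scales, each function $g$ of the library is affine in each variable separately. Suppose that $g$ is not affine. After fixing all but two variables suitably, it takes the form $\alpha st+\beta s+\gamma t+\delta$ with $\alpha\ne0$. Choose a point at which both partial derivatives are nonzero, in the scaled as well as in the original coordinates. Such points are dense. Near this point, the level curve of $g$ is the graph of a regular function. In scaled coordinates it is an arc of a nondegenerate hyperbola, contrary to (5.2). □

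### 5.2 The Reduction

We follow the idea of Miltzow and Schmiermann (2024) of simulating arithmetic at a doubly exponentially small scale. In our setting, addition is also only approximate.

We use two known results. First, it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution in $[\frac12,2]^n$ (Abrahamsen et al., 2022). Second, if such a system of length $s$ has no solution, then at every point of this box some residual is at least $2^{-2^{\mathrm{poly}(s)}}$. This follows from the bound of Jeronimo et al. (2013), applied to the sum of the squared residuals.

**Proof of Theorem 1.3.** By Proposition 5.1 there is a fold $q$, with critical point $c$. We first arrange that $q(c)=c$.

Call two points equivalent if a regular local diffeomorphism carries one to the other. The maps $m(\cdot,s)$ show that the equivalence classes are open, so all points of a type are equivalent. Since $q'$ is nonzero somewhere, $q(c)$ is equivalent to $c$. After a composition, we may assume that $q$ maps into its own type and fixes $c$. Take $c$ as the origin. Replacing $q$ by $0\ominus q$ if necessary, we have

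$$
q(t)=\gamma t^k(1+O(t)),\qquad q'(t)=\gamma kt^{k-1}(1+O(t)),\qquad \gamma>0,\ k\ge2 .
$$

All implied constants below depend only on $q$ and $\oplus$.

Fix $\eta_0\in(0,\frac12]$ such that $0<q(t)\le t^{3/2}$ on $(0,\eta_0]$. With $O(L)$ constraints we express the $L$th iterate $\eta=q^L(\eta_0)\le2^{-(3/2)^L}$ and the numbers

$$
\delta=q(\eta)=\Theta(\eta^k),\qquad \sigma=q(\eta\oplus\delta)\ominus q(\eta)=\Theta(\eta^{2k-1}).
$$

Thus $\delta^2=O(\eta\sigma)$ and $\sigma=O(\eta\delta)$. Write $A\approx B$ for the expressible relation $B\ominus\sigma\le A\le B\oplus\sigma$. For $B=O(\delta)$ and large $L$, (5.1) gives

$$
|A-B|\le\sigma/2\ \Longrightarrow\ A\approx B\ \Longrightarrow\ |A-B|\le2\sigma .
$$

Let $\Pi(X_1,\dots,X_k)$ be the expression $\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}q\big(\sum_{i\in S}X_i\big)$, evaluated in a fixed order with $\oplus$ and $\ominus$. For arguments of size $O(\delta)$, the polarization identity yields

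$$
\Pi(X_1,\dots,X_k)=\gamma\,k!\,X_1\cdots X_k+O(\delta^{k+1}). \tag{5.3}
$$

For each variable $x$ of the given system, introduce a variable $X$ with

$$
0\le X\le(\delta\oplus\delta)\oplus\sigma,\qquad \delta\le(X\oplus X)\oplus\sigma .
$$

Replace $x=1$ by $X\approx\delta$, and $x+y=z$ by $X\oplus Y\approx Z$. Replace $xy=1$ by

$$
W\approx\delta,\qquad \Pi(X,Y,\delta,\dots,\delta)=\Pi(W,\delta,\dots,\delta),
$$

where $W$ is a new variable.

If the system has a solution, set $X=\delta x$. Since $\delta^2=O(\eta\sigma)$, the range constraints and the first two kinds of constraints hold for large $L$. By (5.3), the difference between the two sides of the last equation changes sign between $W=\delta-\sigma/2$ and $W=\delta+\sigma/2$. That equation can therefore be satisfied exactly.

Conversely, from a feasible point we obtain numbers $x=X/\delta$ that satisfy the ranges and equations to within $O(\eta)$. Projecting them onto $[\frac12,2]$ keeps the residuals $O(\eta)$. For a suitable $L$ polynomial in $s$, the system must then have an exact solution. Only finitely many different bounds occur in the construction, which proves hardness.

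The reduction uses only that two fixed instances express a $C^{k+1}$ function $q$ and a $C^2$ operation $\oplus$ near $c$ with the stated expansions. For data that are semialgebraic over $\mathbb Q$, this is a first-order property of $c$ and of the bounds. By Tarski's transfer principle, it holds for some algebraic values. The resulting feasibility problem is an existential sentence over the reals, so it lies in $\exists\mathbb R$. □

## 6 Conclusion

Under Assumption 1.1, and unless P = NP, a library is tractable at all fixed tolerances and ranges exactly when a change of scale makes it convex. The change of variables behind geometric programming is thus the only kind of mechanism at work. In the tractable case, sharing SOS weights exploits the hidden convexity without identifying it, and branching is unnecessary. In every other case the library contains a hidden binary variable, and no choice of breakpoints, cuts, or branching rules gives a polynomial-time method.

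Our results leave several cases open. They do not classify libraries made only of inequalities, or libraries with types that take part in no link. Theorem 1.4 rules out a dichotomy for all smooth libraries, but its construction relies on Cantor sets, and a dichotomy at fixed tolerance may still hold for polynomial ones. It would also be useful to know when the hardness persists for instances with the structure of a physical network.

## A Failure of the Dichotomy without Links

**Proof of Theorem 1.4.** We combine diagonalization in the style of Ladner (1975) with the encoding of vertices by labeled neighborhoods used by Häggkvist and Hell (1993).

There is a degree bound such that, for every fixed $g$, 3-colorability is NP-complete for graphs with this maximum degree and girth at least $g$ (Emden-Weinert et al., 1998). We equip all such graphs with a greedy proper edge coloring, using a fixed set of colors $s=1,\dots,d$.

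*The library.* Let $G_1,G_2,\dots$ be a sequence of these graphs, each with a proper vertex 3-coloring $\chi$, such that only finitely many have girth below any given bound. The sequence is chosen at the end of the proof.

For each $n\ge1$, give the vertices labels $\ell_n$ from a fixed finite set, so that distinct vertices within distance $n$ have different labels. Let $c_n(v)$ be the isomorphism class of the rooted ball of radius $n$ around $v$, with its edge colors, $\chi$, and $\ell_1,\dots,\ell_n$. The *code* of $v$ is $(c_0(v),c_1(v),\dots)$. Codes lie in a fixed product of finite sets. Embed this product homeomorphically in $[0,1]$, so that the three values of $c_0=\chi$ fall into three disjoint open intervals $U_1,U_2,U_3$.

Let $R_s$ be the closure of the set of pairs of codes of the ends of edges of color $s$, taken in both orders. Every closed set is the zero set of a nonnegative smooth function. We can therefore choose a symmetric $C^\infty$ function $r_s\ge0$ that vanishes exactly on $R_s$ and is at least $1$ outside $\bigcup_{i\ne j}U_i\times U_j$. The library consists of the equations $r_s=0$.

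An edge-colored graph $G$ defines an instance $I(G)$, with one variable in $[0,1]$ per vertex, one equation per edge, and $\tau=0$. It is feasible if $G$ is one of the $G_j$. It has no $\frac12$-feasible point if $G$ is not 3-colorable.

*The structure of feasible points.* Along an edge $uv$ of color $s$, the class $c_{n+1}(u)$ determines $c_n(v)$. This property passes to the closure, so each point has at most one partner under $R_s$. In any instance we may therefore repeatedly merge two variables that are $s$-partners of the same variable, intersecting their bounds and deleting duplicate equations. Merging preserves feasibility. An $\epsilon$-feasible point of the merged instance gives one of the original instance.

Suppose that the instance has $N$ variables. A component of the merged instance that is not a tree contains a closed walk of some length $n\le N$ in which consecutive edges have different colors. Let $x$ be the value of its starting variable at a feasible point. Following the same colors from the root of the ball $c_{2n}(x)$ leads to a vertex with the same label $\ell_n$ as the root. That vertex is the root itself, so the ball contains a cycle of length at most $n$.

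Only finitely many vertices have this ball. Hence $x$ is the code of a vertex of some $G_j$ of girth at most $N$. By uniqueness of partners, all values in the component are codes of vertices of $G_j$.

For a clocked polynomial-time machine $M$ and an integer $k\ge1$, let $E(M,k)$ be the set of inputs with $\tau\ge0$ whose merged bounds are nonempty and which pass two tests.

- Every tree component is accepted by $M$.
- The equations of every other component have a solution made of codes from one $G_j$ of girth at most $N$, such that each code, rounded down to a multiple of $1/k$, violates its bounds by at most $1/k$.

For every $K$ and $\epsilon$, membership in some $E(M,k)$ answers GAP$(\Gamma,K,\epsilon)$ correctly. Indeed, on trees, dynamic programming over a fixed number of breakpoints accepts all feasible instances and only $\epsilon$-feasible ones. The second test is passed by every feasible component that is not a tree. For large $k$, any solution that passes it becomes $\epsilon$-feasible when clipped to the bounds.

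If the sequence of graphs is finite, then $E(M,k)$ is in P: try each code for one variable and propagate. Moreover, adding graphs of girth greater than $N$ does not affect the membership of inputs with $N$ variables.

*The choice of the graphs.* We maintain a finite sequence and a lower bound $g$ on the girth of future graphs, and we increase $g$ after each step. We process the following countably many tasks.

1. *For each polynomial-time algorithm $A$.* Since P $\ne$ NP, there is a graph $G$ of girth at least $g$ for which the answer of $A$ on $I(G)$ disagrees with the 3-colorability of $G$. If $G$ is 3-colorable, append it to the sequence. In either case, $A$ fails on GAP$(\Gamma,[0,1],\frac12)$.
2. *For each polynomial-time map $F$ and each pair $(M,k)$.* The current set $E(M,k)$ is in P, so $F$ fails to reduce satisfiability to it on some formula $\psi$. Raise $g$ above the number of variables of $F(\psi)$. The failure is then permanent.

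The first tasks exclude a polynomial-time algorithm. A reduction from satisfiability to any GAP$(\Gamma,K,\epsilon)$ would also be a reduction to some $E(M,k)$, which the second tasks exclude. □
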